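# The exact growth limit of adaptive forward–reflected–backward splitting for small stepsize parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward–reflected–backward method with the stepsize rule of Hieu, Anh and Muu has a parameter $\mu\in(0,\frac12)$. It is known to solve monotone inclusions whose single-valued part is globally Lipschitz. We ask how fast the Lipschitz constant $L(R)$ on the ball of radius $R$ may grow instead. Let $\omega\ge1$ be any nondecreasing function. For $\mu\le\frac16$, the bound $L(R)=O(R\,\omega(R))$ guarantees weak convergence on all solvable monotone inclusions in Hilbert space if and only if every positive solution of $R_{k+1}=C\mu^kR_k\,\omega(R_k)$ is bounded, for every $C>0$. In particular, for these $\mu$ the growth $R\exp(c\sqrt{\ln R})$ is admissible exactly when $c<\sqrt{8\ln(1/\mu)}$. For $\mu\le\frac25$, the largest admissible power growth is $L(R)=O(R)$. An example on the line shows that the criterion is necessary for all $\mu<\frac12$. An example in the plane shows that it is not sufficient for $\mu>\frac38$.

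**Keywords** Forward–reflected–backward method · Adaptive stepsize · Local Lipschitz continuity · Counterexample

**Mathematics Subject Classification** 47H05 · 47J25 · 65J15 · 65K15

## 1 Introduction

This paper concerns the variational inclusion

$$\text{find } x^*\in H \text{ with } 0\in A(x^*)+B(x^*), \tag{VI}$$

where $H$ is a real Hilbert space, $A:H\rightrightarrows H$ is maximally monotone, and $B:H\to H$ is monotone and Lipschitz continuous on bounded sets. We write $L_B(R)$ for the Lipschitz constant of $B$ on $\{\|x\|\le R\}$. Two models show why $L_B$ should be allowed to be unbounded.

The first is regularized $\ell_p$ regression,

$$\min_{x}\ \tfrac1p\|Tx-y\|_p^p+g(x), \tag{OP}$$

with a matrix $T$, an exponent $p\ge2$ and a proper lower semicontinuous convex function $g$. Here $A=\partial g$, the operator $B$ is the gradient of the first term, and $L_B(R)=O(R^{p-2})$. The second is a variational inequality whose monotone operator $B$ has a Lipschitz derivative, the usual setting of second-order methods. Here $A$ is a normal cone mapping and $L_B(R)=O(R)$.

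Tseng (2000) solved (VI) with two evaluations of $B$ per step. The forward–reflected–backward method of Malitsky and Tam (2020),

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nB(x_n)-\lambda_{n-1}(B(x_n)-B(x_{n-1}))\big), \tag{FRB}$$

needs one. For $L$-Lipschitz $B$ it converges with any constant stepsize below $1/(2L)$, and this bound is sharp (Shehu 2026). Hieu, Anh and Muu (2021) removed the need to know $L$ by taking

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|x_{n+1}-x_n\|}{\|B(x_{n+1})-B(x_n)\|}\Big\},\qquad 0<\mu<\tfrac12. \tag{S}$$

They proved weak convergence, and R-linear convergence for strongly monotone $A$. Although (S) uses only local information, their proof needs a global Lipschitz constant. That constant gives $\lambda_{n-1}/\lambda_n\to1$, which makes their energy eventually decrease.

The results we know for unbounded $L_B$ use other algorithms. Malitsky and Tam (2020) and Muñoz García and Roldán (2026) add a linesearch to (FRB). Vankov et al. (2024) and Chorobura et al. (2025) compute stepsizes from the constants of a generalized Lipschitz condition. For $A=\partial g$ in finite dimensions, the golden ratio algorithm of Malitsky (2020) and the method of Ou et al. (2026) need neither a linesearch nor such constants. The last method is the closest to (FRB), but its reflected term shrinks with the new stepsize. In (FRB) that term keeps the old stepsize, so a sharp decrease of the stepsize can be followed by a very long step.

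We study how far the theorems of Hieu, Anh and Muu extend when their algorithm is left unchanged. A *growth function* is a nondecreasing map $\omega:(0,\infty)\to[1,\infty)$. Consider the condition

$$L_B(R)=O(R\,\omega(R))\quad\text{as }R\to\infty. \tag{G}$$

We call $\omega$ *admissible for $\mu$* if (FRB) with (S) converges weakly to a solution for every solvable problem (VI) satisfying (G) and for all initial data. For $\kappa\in(0,1)$, we call $\omega$ *$\kappa$-stable* if the sequence

$$R_{k+1}=C\kappa^kR_k\,\omega(R_k),\qquad k\ge0, \tag{1}$$

is bounded for all $C>0$ and $R_0>0$. We prove the following.

(i) For $\mu\le\frac16$, a growth function is admissible if and only if it is $\mu$-stable (Theorem 3.2). Necessity holds for every $\mu<\frac12$ (Proposition 4.1).

(ii) For $\mu\le\frac25$, every $\frac{12}{5}\mu$-stable growth function is admissible (Theorem 3.1). Hence, for these $\mu$, the algorithm solves all solvable instances of (OP) exactly when $p\le3$.

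(iii) For $\frac38<\mu<\frac12$, some $\mu$-stable growth function is not admissible (Proposition 4.2). Thus (i) cannot hold without a restriction on $\mu$.

(iv) For every $\mu<\frac12$, the bound $L_B(R)=O(R^{1/3})$ suffices for convergence (Proposition 3.1).

Section 2 collects the tools. Section 3 proves the convergence theorems, and Sect. 4 constructs the two counterexamples.

## 2 Preliminaries

An operator $A$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in A(x)$ and $v\in A(y)$. It is *$\gamma$-strongly monotone* if this product is at least $\gamma\|x-y\|^2$, and *maximally monotone* if it is monotone and has no proper monotone extension. In the last case $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and everywhere defined for each $\lambda>0$.

**Lemma 2.1** (Bauschke and Combettes 2017, Chaps. 20 and 25) *Every monotone operator has a maximally monotone extension. If $A$ is maximally monotone and $B:H\to H$ is monotone and continuous, then $A+B$ is maximally monotone. In that case $x_n\rightharpoonup x$, $v_n\to0$ and $v_n\in(A+B)(x_n)$ imply $0\in(A+B)(x)$.*

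**Lemma 2.2** (Opial's lemma; Bauschke and Combettes 2017, Lemma 2.47) *Let $\emptyset\ne\Omega\subset H$. If $\|x_n-x\|$ converges for each $x\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

For $c\ge0$, put $\omega_c(R)=\exp\big(c\sqrt{\max\{\ln R,0\}}\big)$.

**Lemma 2.3** *Let $\kappa\in(0,1)$.*

(a) *Every unbounded solution of* (1) *is strictly increasing.*

(b) *The function $\omega_c$ is $\kappa$-stable if and only if $c<\sqrt{8\ln(1/\kappa)}$.*

*Proof* (a) If $R_{k+1}\le R_k$, then $R_{k+2}/R_{k+1}\le R_{k+1}/R_k\le1$. So the sequence is nonincreasing from that index on.

(b) Put $\eta=\ln(1/\kappa)$ and $Y_k=\ln R_k$. Whenever $Y_k\ge0$,

$$Y_{k+1}=Y_k+c\sqrt{Y_k}-\eta k+\ln C .$$

If $c^2\ge8\eta$, take $Y_0=0$ and $\ln C=\eta/2$. Induction gives $Y_k\ge\eta k^2/2$, so $\omega_c$ is not stable.

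Conversely, let $\{R_k\}$ be unbounded. By (a), $c\sqrt{Y_k}>\eta k-\ln C$ for large $k$. Hence $s:=\limsup\sqrt{Y_k}/k>0$. For large $k$ we also have

$$\sqrt{Y_{k+1}}-\sqrt{Y_k}\le\frac{Y_{k+1}-Y_k}{2\sqrt{Y_k}}=\frac c2-\frac{\eta k-\ln C}{2\sqrt{Y_k}} .$$

Averaging over $k$ gives first $s\le c/2$ and then $s\le c/2-\eta/(2s)$. Therefore $c\ge2s+\eta/s\ge\sqrt{8\eta}$. □

## 3 Algorithm

Throughout this section, $A$ and $B$ are as in (VI), the problem is solvable, and $x^*$ denotes a solution. The quotient in (S) is read as $+\infty$ when its denominator vanishes.

**Algorithm 3.1** (Hieu, Anh and Muu 2021).

**Initialization:** *Take $x_{-1},x_0\in H$, $\lambda_{-1},\lambda_0>0$ and $\mu\in(0,\frac12)$.*

**Iterative step:** *For $n\ge0$, compute $x_{n+1}$ by* (FRB) *and $\lambda_{n+1}$ by* (S).

For $n\ge0$ we put

$$u_n=x_{n+1}-x_n,\qquad e_n=\lambda_{n-1}(B(x_{n-1})-B(x_n)),\qquad z_n=x_n+e_n,\qquad d_n=e_n-u_n .$$

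Then (FRB) is equivalent to

$$a_{n+1}:=d_n/\lambda_n-B(x_n)\in A(x_{n+1}). \tag{2}$$

For $n\ge1$ we also put

$$q_n=\frac{\lambda_{n-1}}{\lambda_n}\ge1,\qquad w_n=\lambda_n(a_n+B(x_n))=\frac{d_{n-1}-e_n}{q_n}=\frac{z_{n-1}-z_n}{q_n},\qquad f_n=e_n-w_n .$$

**Lemma 3.1** *For all $n\ge1$,*

$$\|e_n\|\le\mu q_n\|u_{n-1}\|,\qquad \langle e_n,u_{n-1}\rangle\le0, \tag{3}$$

$$\|z_n-x^*\|^2\le\|z_{n-1}-x^*\|^2-\|d_{n-1}\|^2+\|e_n\|^2, \tag{4}$$

$$\lambda_n(a_{n+1}-a_n)=f_n-u_n,\qquad \|u_n\|^2+\|f_n-u_n\|^2\le\|f_n\|^2. \tag{5}$$

*If $A$ is $\gamma$-strongly monotone, then $2\gamma\lambda_{n-1}\|x_n-x^*\|^2$ may be subtracted from the right side of* (4).

*Proof* Relation (3) follows from (S) and the monotonicity of $B$. Since $z_{n-1}=x_n+d_{n-1}$, the right side of (4) minus its left side equals

$$2\langle d_{n-1}-e_n,x_n-x^*\rangle=2\lambda_{n-1}\langle a_n+B(x_n),x_n-x^*\rangle .$$

This gives (4) and its strongly monotone version. Finally, $\lambda_n(a_{n+1}-a_n)=d_n-w_n=f_n-u_n$. The monotonicity of $A$ yields $\langle f_n-u_n,u_n\rangle\ge0$, which is the inequality in (5). □

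### 3.1 Convergence under a growth condition

We first reduce convergence to boundedness. This step is the argument of Malitsky and Tam (2020) and Hieu et al. (2021), written in our notation.

**Lemma 3.2** *If $\{x_n\}$ is bounded, it converges weakly to a solution of* (VI). *If moreover $A$ is strongly monotone, it converges R-linearly.*

*Proof* Put $V_n=\|z_n-x^*\|^2+\|e_n\|^2$ and $N_n=\|d_n\|^2+\|e_n\|^2$. By (3) and (4),

$$V_n\le V_{n-1}-N_{n-1}+2\mu^2q_n^2\|u_{n-1}\|^2,\qquad \|u_{n-1}\|^2\le2N_{n-1}. \tag{6}$$

Since $B$ is Lipschitz on a ball containing the iterates, $\lambda_n$ decreases to some $\lambda>0$, and $q_n\to1$. So there is $\varepsilon\in(0,1)$ with $V_n\le V_{n-1}-\varepsilon N_{n-1}$ for large $n$. Consequently $d_n\to0$, $e_n\to0$, and $\|x_n-x^*\|$ converges for each solution $x^*$. Also $a_n+B(x_n)=w_n/\lambda_n\to0$. Lemmas 2.1 and 2.2 give weak convergence.

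In the strongly monotone case, use $V_{n-1}\le2\|x_n-x^*\|^2+2N_{n-1}$ and the last part of Lemma 3.1. They give $V_n\le(1-\min\{\gamma\lambda,\varepsilon/2\})V_{n-1}$ for large $n$. It remains to note that $\|x_n-x^*\|^2\le2V_n$. □

**Proposition 3.1** *For every $\mu\in(0,\frac12)$, the conclusions of Lemma 3.2 hold if $L_B(R)=O(R^{1/3})$.*

*Proof* Let $W_n=\max_{j\le n}V_j$ and $\theta=(1+\sqrt2)^2/2<3$. By (5), for $n\ge1$,

$$\|u_n\|\le\|f_n\|\le\|e_n\|+\|z_n-x^*\|+\|z_{n-1}-x^*\|\le(1+\sqrt2)\sqrt{W_n}.$$

By (6), $V_{n+1}\le V_n+\frac12(q_{n+1}^2-1)\|u_n\|^2$. Hence

$$W_{n+1}\le\big(1+\theta(q_{n+1}^2-1)\big)W_n\le q_{n+1}^{2\theta}W_n .$$

So $x_n$ and $x_{n+1}$ have norm $O(\lambda_n^{-\theta})$, and $\lambda_{n+1}\ge\min\{\lambda_n,\varepsilon\lambda_n^{\theta/3}\}$ for some $\varepsilon>0$. This minimum equals $\lambda_n$ once $\lambda_n$ is small. Thus $\inf\lambda_n>0$ and $\{x_n\}$ is bounded. □

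For sharp results we need an energy that grows by a factor less than $q$ when the stepsize is divided by $q>1$. The next lemma compares any such energy with the recursion (1).

**Lemma 3.3** *Let $\kappa,\theta\in(0,1)$, $M>0$ and*

$$\rho(q)=\min\{1+\theta(q-1),\ \kappa q+M\sqrt q\}.$$

*Assume* (G) *with a $\kappa$-stable $\omega$. Suppose that numbers $\Psi_n\ge0$ satisfy*

$$\max\{\|x_n-x^*\|,\|x_{n+1}-x^*\|\}\le M\Psi_n,\qquad \Psi_{n+1}\le\rho(q_{n+1})\Psi_n\qquad(n\ge1).$$

*Then $\{x_n\}$ is bounded.*

*Proof* Put $\eta=\ln(1/\kappa)$. The proof has three steps.

**Claim 1:** There is $\delta>0$ such that $\psi(h)=\eta(1-e^{-\delta h})$ satisfies $\psi(h)\le h$ and $\rho(e^h)\le e^{h-\psi(h)}$ for all $h\ge0$.

Choose $h_*>0$ with $(M/\kappa)e^{-h_*/4}\le\eta$, and let $\delta=\min\{\frac14,(1-\theta)e^{-h_*}/\eta\}$. Then $\psi(h)\le\eta\delta h\le h$. For $h\ge h_*$,

$$\ln\big(e^{-h}\rho(e^h)\big)\le-\eta+(M/\kappa)e^{-h/2}\le-\eta+\eta e^{-h/4}\le-\psi(h).$$

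For $h\le h_*$,

$$\ln\big(e^{-h}\rho(e^h)\big)\le-(1-\theta)(1-e^{-h})\le-(1-\theta)e^{-h_*}h\le-\psi(h).$$

This proves Claim 1. Now define $h_n=\ln q_n$, $g(y)=\ln\omega(e^y)$, $y_1=\ln(1+\|x^*\|+M\Psi_1)$ and

$$G_n=\sum_{j=2}^n\psi(h_j),\qquad y_n=y_1+\sum_{j=2}^n\big(h_j-\psi(h_j)\big).$$

**Claim 2:** The points $x_n$ and $x_{n+1}$ have norm at most $e^{y_n}$. Moreover, there is a constant $c_0$ such that

$$h_{n+1}\le g(y_n)-G_n+c_0\qquad\text{whenever }h_{n+1}>0. \tag{7}$$

Claim 1 gives $y_n\ge y_1\ge0$ and $\Psi_n\le e^{y_n-y_1}\Psi_1$, which proves the first assertion. By (G) there is $C_B>0$ with $L_B(R)\le C_BR\,\omega(R)$ for all $R\ge1$. Note that $\lambda_n=\lambda_1e^{y_1-y_n-G_n}$. If $h_{n+1}>0$, the minimum in (S) is attained by its second entry, so

$$q_{n+1}\le\frac{\lambda_nL_B(e^{y_n})}{\mu}\le\frac{C_B\lambda_1e^{y_1}}{\mu}\,e^{g(y_n)-G_n}.$$

This proves Claim 2. Next put $\tau=(2\ln2)/\delta$ and $P(s)=2\eta e^{-\delta s/2}$, and define

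$$Y_0=y_1,\qquad Y_{k+1}=Y_k+g(Y_k)-\eta k+c_0+2\eta+\tau .$$

**Claim 3:** There are integers $k_n\ge0$ such that

$$s_n:=Y_{k_n}-y_n\ge0,\qquad \eta k_n+P(s_n)\le G_n+2\eta. \tag{8}$$

Take $k_1=0$. Assume (8) for some $n$, and write $h=h_{n+1}$.

If $h\le s_n/2$, take $k_{n+1}=k_n$. Then $s_{n+1}\ge s_n-h\ge h\ge0$. With $r=e^{-\delta h/2}$,

$$P(s_{n+1})-P(s_n)\le P(s_n-h)(1-r)\le2\eta r(1-r)\le\eta(1-r^2)=\psi(h).$$

If $h>s_n/2$, take $k_{n+1}=k_n+1$. Relations (7) and (8) give

$$Y_{k_n+1}-Y_{k_n}\ge g(y_n)-G_n+c_0+\tau\ge h+\tau .$$

Hence $s_{n+1}\ge s_n+\tau$ and $P(s_{n+1})\le P(s_n)/2$. Therefore

$$\eta+P(s_{n+1})-P(s_n)\le\eta(1-e^{-\delta s_n/2})\le\psi(h).$$

In both cases (8) holds for $n+1$, which proves Claim 3.

The numbers $R_k=e^{Y_k}$ solve (1) with $C=e^{c_0+2\eta+\tau}$, so they are bounded. By Claim 3, $\{y_n\}$ is bounded above. By Claim 2, $\{x_n\}$ is bounded. □

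We now construct an energy. For $m,b>0$ let

$$\Phi_n=\|z_n-x^*\|^2+m\|u_n\|^2+b\|e_n\|^2 .$$

It contains the length of the next step, which we control through (5). The use of monotonicity at consecutive iterates for this purpose is borrowed from the analysis of adaptive proximal gradient methods (Latafat et al. 2023; Malitsky and Mishchenko 2023).

**Lemma 3.4** *Suppose that $\nu:=b+1-m>0$ and*

$$\mu^2\Big(5m+\nu+\frac{4m^2}{\nu}\Big)+\frac{(m-1)^2}{\nu}\le1. \tag{9}$$

*If $\theta\in(0,1)$ satisfies $\theta^2\ge\mu^2\big(\frac{b+1}{m}+\frac94\big)$, then*

$$\sqrt{\Phi_n}\le\big(1+\theta(q_n-1)\big)\sqrt{\Phi_{n-1}}\qquad(n\ge1).$$

*Proof* Write $t=1/q_n$, $E=te_n$, $D=u_{n-1}$, $F=e_{n-1}$ and $d=d_{n-1}=F-D$. By (3), $\|E\|\le\mu\|D\|$ and $\langle E,D\rangle\le0$. We have

$$tf_n=(1+t)E-t^2d=t^2(2E-d)+(1-t^2)\frac{1+2t}{1+t}E .$$

Since $(1+2t)/(1+t)\le\frac32$, relation (5) and convexity give

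$$t^2\|u_n\|^2\le t^2\|2E-d\|^2+\tfrac94(1-t^2)\|E\|^2 .$$

Together with (4), this yields

$$t^2\Phi_n\le t^2(\Phi_{n-1}+S)+(1-t^2)\big(b+1+\tfrac94m\big)\|E\|^2, \tag{10}$$

where

$$S=m\|2E-d\|^2+(b+1)\|E\|^2-\|d\|^2-m\|D\|^2-b\|F\|^2 .$$

Substituting $d=F-D$ and maximizing over $F$, we get

$$\begin{aligned}
S&=-\nu\|F\|^2-2\langle F,(m-1)D+2mE\rangle-\|D\|^2+4m\langle E,D\rangle+(5m+\nu)\|E\|^2\\
&\le\Big(\frac{(m-1)^2}{\nu}-1\Big)\|D\|^2+\frac{4mb}{\nu}\langle E,D\rangle+\Big(5m+\nu+\frac{4m^2}{\nu}\Big)\|E\|^2 .
\end{aligned}$$

So $S\le0$ by (9). Since $m\|E\|^2\le\mu^2\Phi_{n-1}$, relation (10) gives $\Phi_n\le(1+\theta^2(q_n^2-1))\Phi_{n-1}$. Finally, $1+\theta^2(q^2-1)\le(1+\theta(q-1))^2$ for $q\ge1$. □

**Theorem 3.1** *Let $0<\mu\le\frac25$, and assume* (G) *with a $\frac{12}{5}\mu$-stable growth function. Then the iterates of Algorithm 3.1 converge weakly to a solution of* (VI). *They converge R-linearly if $A$ is strongly monotone.*

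*Proof* Take $m=\frac35$ and $b=1$, so that $\nu=\frac75$. The left side of (9) is

$$\tfrac{38}{7}\mu^2+\tfrac4{35}\le\tfrac{172}{175}.$$

Also $\frac{b+1}{m}+\frac94=\frac{67}{12}<(\frac{12}{5})^2$, so Lemma 3.4 holds with $\theta=\frac{12}{5}\mu<1$. Lemma 3.3 now applies with $\Psi_n=\sqrt{\Phi_n}$, $\kappa=\theta$ and $M=4$. Lemma 3.2 completes the proof. □

**Corollary 3.1** *Let $0<\mu\le\frac25$ and $\alpha\ge0$. The bound $L_B(R)=O(R^\alpha)$ guarantees weak convergence to a solution, for all solvable problems* (VI) *and all initial data, if and only if $\alpha\le1$. In particular, a Lipschitz derivative of $B$ is sufficient, and convergence holds for all solvable instances of* (OP) *if and only if $p\le3$.*

*Proof* For sufficiency, use Theorem 3.1 with $\omega_0=1$, which is stable by Lemma 2.3. For necessity, let $p>3$. Proposition 4.1 below, applied with $\omega_c$ for a large $c$, gives divergence for $A=0$ and $B(x)=|x|^{p-2}x$. □

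*Remark 3.1* The energy of Hieu et al. (2021) is shown to decrease only after an index that their proof does not bound. Lemma 3.4 holds from the first iteration. For $L$-Lipschitz $B$, $\mu\le\frac25$ and the weights above, it gives

$$\|x_n-x^*\|\le\max\{1,\lambda_0L/\mu\}\sqrt{2\Phi_0}\qquad(n\ge0).$$

### 3.2 The exact growth condition

We now remove the factor $\frac{12}{5}$ for small $\mu$. Just after a large decrease of the stepsize, $\Phi_n$ overestimates the later steps. We therefore pair it with a second quantity that is accurate at those moments.

**Theorem 3.2** *Let $0<\mu\le\frac16$. A growth function $\omega$ is admissible for $\mu$ if and only if it is $\mu$-stable. In that case the convergence is R-linear whenever* (G) *holds and $A$ is strongly monotone.*

*Proof* Necessity is Proposition 4.1. For sufficiency, take $m=\frac52$ and $b=8$, so that $\nu=\frac{13}{2}$. The left side of (9) is

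$$\tfrac{297}{13}\mu^2+\tfrac9{26}\le\tfrac{51}{52},$$

and $\mu^2(\frac{b+1}{m}+\frac94)=\frac{117}{20}\mu^2<\frac14$. For $n\ge1$ define

$$\Gamma_n=\sqrt{\Phi_n/m}=\Big(\tfrac25\|z_n-x^*\|^2+\|u_n\|^2+\tfrac{16}5\|e_n\|^2\Big)^{1/2},$$

$$\Upsilon_n=\|f_n\|+\|x_n-x^*\|+\|w_n\|+\sqrt{\|w_n\|\|f_n\|},\qquad \Psi_n=\min\{\Gamma_n,\Upsilon_n\}.$$

Fix $n\ge1$, and write $q=q_{n+1}$ and $t=1/q$. Lemma 3.4 with $\theta=\frac12$ gives

$$\Gamma_{n+1}\le\tfrac{1+q}{2}\,\Gamma_n. \tag{11}$$

**Claim 1:** $\|u_n\|\le\Psi_n$, $\|e_n\|\le\Psi_n$ and $\|x_n-x^*\|\le3\Psi_n$.

With $\Gamma_n$ in place of $\Psi_n$, these bounds follow from its definition and $x_n=z_n-e_n$. With $\Upsilon_n$, they follow from (5) and $e_n=f_n+w_n$.

**Claim 2:** $\Upsilon_{n+1}\le(\mu q+14\sqrt q)\Psi_n$.

By (3) and Claim 1, we have $\|e_{n+1}\|\le\mu q\Psi_n$, $\|d_n\|\le2\Psi_n$ and $\|x_{n+1}-x^*\|\le4\Psi_n$. Hence $\|w_{n+1}\|\le3\Psi_n$ and $\|f_{n+1}\|\le(\mu q+3)\Psi_n\le4q\Psi_n$. Thus $\Upsilon_{n+1}\le(\mu q+10+\sqrt{12q})\Psi_n$, which proves the claim.

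**Claim 3:** $\Gamma_{n+1}\le\frac{1+q}{2}\Upsilon_n$.

Abbreviate $u=u_n$, $u'=u_{n+1}$, $f=f_n$ and $w=w_n$. Put $v=(1+t)e_{n+1}-tw$. Since $d_n=f+w-u$, we have $f_{n+1}=v-t(f-u)$. Applying (5) at $n$ and $n+1$ gives

$$\lambda_{n+1}(a_{n+2}-a_{n+1})=v-t(f-u)-u',\qquad \lambda_{n+1}(a_{n+2}-a_n)=v-u' .$$

By the monotonicity of $A$,

$$\langle v-t(f-u)-u',u'\rangle\ge0,\qquad \langle v-u',u+u'\rangle\ge0 .$$

Adding $t$ times the second inequality to the first, we obtain

$$(1+t)\|u'\|^2\le\langle(1+t)v-tf,u'\rangle+t\langle v,u\rangle .$$

By (3) and (5), $\langle v,u\rangle\le\|w\|\|f\|$. Since $t/(1+t)\le\frac12$, it follows that

$$\|u'\|\le\|v\|+\tfrac12\|f\|+\sqrt{\|w\|\|f\|}.$$

Relation (5) also gives $\|u'\|\le\|f_{n+1}\|\le\|v\|+\|f-u\|$. Put $s=\|u\|$ and $\sigma=\min\{\frac12\|f\|,\|f-u\|\}$. By (3) and $\mu\le\frac16$,

$$\|u'\|\le\frac{q+1}{6}s+\sigma+\|w\|+\sqrt{\|w\|\|f\|},\qquad \|e_{n+1}\|\le\frac{qs}{6}.$$

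Moreover $z_{n+1}=x_n+u+e_{n+1}$ and $\langle u,e_{n+1}\rangle\le0$, so

$$\|z_{n+1}-x^*\|\le\|x_n-x^*\|+s\sqrt{1+q^2/36}.$$

Minkowski's inequality now yields

$$\Gamma_{n+1}\le N(q)+\Upsilon_n-\|f\|,\qquad N(q)^2:=\frac25s^2+\frac{q^2s^2}{10}+\Big(\frac{q+1}{6}s+\sigma\Big)^2. \tag{12}$$

We have $s^2+\sigma^2\le\|f\|^2$ by (5), and $\sigma^2\le\frac14\|f\|^2$. Using $\frac23s\sigma\le\frac29s^2+\frac12\sigma^2$, we find

$$N(1)^2=\tfrac{11}{18}s^2+\tfrac23s\sigma+\sigma^2\le\tfrac56(s^2+\sigma^2)+\tfrac23\sigma^2\le\|f\|^2 .$$

The function $N$ is the Euclidean norm of an affine map from $\mathbb R$ to $\mathbb R^3$. The derivative of that map has norm $s\sqrt{\frac1{10}+\frac1{36}}\le\frac12\|f\|$. Hence $N(q)\le\frac{1+q}{2}\|f\|$, and (12) proves Claim 3.

Relation (11) and Claims 2 and 3 give

$$\Psi_{n+1}\le\min\Big\{\frac{1+q}{2},\ \mu q+14\sqrt q\Big\}\Psi_n .$$

In view of Claim 1, Lemma 3.3 applies with $\kappa=\mu$, $\theta=\frac12$ and $M=14$. The theorem follows from Lemma 3.2. □

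Combining Theorem 3.2 with Lemma 2.3 gives an explicit threshold.

**Corollary 3.2** *Let $0<\mu\le\frac16$ and $c\ge0$. The bound $L_B(R)=O\big(R\exp(c\sqrt{\ln R})\big)$ guarantees weak convergence to a solution, for all solvable problems* (VI) *and all initial data, if and only if*

$$c<\sqrt{8\ln(1/\mu)}.$$

## 4 Counterexamples

**Example 1.** Let $H=\mathbb R$, let $\gamma\ge0$, and let $\Lambda:[0,\infty)\to[0,\infty)$ be nondecreasing. Take

$$A(x)=\gamma x,\qquad B(x)=\int_0^x\Lambda(|s|)\,ds. \tag{13}$$

Then $0$ solves (VI), the operator $B$ is odd and monotone, and $L_B(R)\le\Lambda(R)$. In particular, (G) holds for the choice $\Lambda(s)=s\,\omega(s)$, with $\Lambda(0)=0$.

**Proposition 4.1** *Let $\mu\in(0,\frac12)$ and let $\omega$ be a growth function that is not $\mu$-stable. Suppose that $\Lambda(s)\ge s\,\omega(s)$ for all large $s$. Then, for any $\lambda_{-1},\lambda_0>0$ and all sufficiently large $x_{-1}=x_0$, the iterates of Algorithm 3.1 for* (13) *satisfy $|x_n|\ge2^nx_0$. In particular, $\omega$ is not admissible for $\mu$.*

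*Proof* Let $\{R_k\}$ be an unbounded solution of (1) with $\kappa=\mu$ and constant $C$. It is increasing by Lemma 2.3. The function $\beta(r)=B(r)/r$ is nondecreasing on $(0,\infty)$, and for large $r$,

$$\beta(r)\ge\tfrac12\Lambda(r/2)\ge\tfrac14r\,\omega(r/2). \tag{14}$$

For $n\ge0$ put $r_n=(-1)^nx_n$ and $U_n=r_n+r_{n+1}$. We show by induction that

$$r_{n+1}\ge2r_n\quad\text{and}\quad r_{n+1}\ge2R_n. \tag{15}$$

The first step gives $(1+\gamma\lambda_0)U_0=\lambda_0(B(x_0)+\gamma x_0)$, so $U_0/x_0\to\infty$ as $x_0\to\infty$. Take $x_0\ge4$ so large that (14) holds for $r\ge x_0$, that (15) holds for $n=0$, and that

$$\lambda_0\beta(x_0)\ge\mu,\qquad \lambda_0U_0\ge24Ce^\gamma .$$

Let $n\ge1$ and assume (15) for all smaller indices. For $1\le j\le n$, the quotient

$$\ell_j:=\frac{|B(x_j)-B(x_{j-1})|}{|x_j-x_{j-1}|}=\frac{r_j\beta(r_j)+r_{j-1}\beta(r_{j-1})}{r_j+r_{j-1}}$$

lies in $[\beta(r_{j-1}),\beta(r_j)]$. It is also at least $\frac12\beta(r_j)\ge\frac18r_j\omega(r_j/2)$. Thus $\mu/\lambda_0\le\ell_1\le\dots\le\ell_n$, and

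$$\lambda_j=\mu/\ell_j\le4/r_j\le2^{-j}.$$

Since $B$ is odd, (FRB) reads

$$(1+\gamma\lambda_j)U_j=\lambda_j(B(r_j)+\gamma r_j)+\lambda_{j-1}\ell_jU_{j-1}\ge\lambda_{j-1}\ell_jU_{j-1}.$$

Multiply these inequalities for $j=1,\dots,n$, and use $\prod_{j=1}^n(1+\gamma\lambda_j)\le e^\gamma$. This gives

$$U_n\ge e^{-\gamma}\lambda_0U_0\,\mu^{n-1}\ell_n\ge3C\mu^{n-1}\omega(R_{n-1})\,r_n=3\frac{R_n}{R_{n-1}}r_n .$$

Hence $r_{n+1}\ge2r_nR_n/R_{n-1}$, which implies (15). □

*Remark 4.1* The case $\gamma>0$ shows that strong monotonicity of $A$ does not prevent divergence. For $\gamma=0$ the proof needs only $\lambda_j\ge\mu/\ell_j$. So it covers every rule whose new stepsize is at least the right side of (S), including rules that let the stepsize increase.

**Example 2.** By Theorem 3.2, the operators (13) are a worst case among all inclusions in Hilbert space when $\mu\le\frac16$. This is false for $\mu>\frac38$, because rotations can lengthen a step before the next decrease of the stepsize. A pair of planar rotations also underlies the constant-stepsize example of Shehu (2026). Here we reproduce two steps of a nearly rotational problem at each of infinitely many scales.

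**Proposition 4.2** *Let $\frac38<\mu<\frac12$. There are a number $c<\sqrt{8\ln(1/\mu)}$, a maximally monotone $A$ on $\mathbb R^2$ and a monotone $C^\infty$ map $B$ satisfying* (G) *with $\omega=\omega_c$, such that $0$ solves* (VI) *and $\|x_n\|\to\infty$ for suitable initial data.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For $\alpha,\beta\in\mathbb C$ with $\alpha\ne-1$, put

$$\xi_1=\frac1{1+\alpha},\qquad \xi_2=\frac{1-2\beta}{(1+\alpha)^2},\qquad \kappa=\mu|\xi_2-\xi_1| .$$

At $\alpha=-i/2$ and $\beta=-i\mu$ we have

$$|\xi_2-\xi_1|=\frac{2+8\mu}{5}\in\Big(1,\frac65\Big),\qquad \Big|\frac{\xi_2}{\xi_1}\Big|^2=\frac45(1+4\mu^2)>1 .$$

By continuity we can fix $\alpha$ and $\beta$ such that

$$\operatorname{Re}\alpha>0,\quad \operatorname{Re}\beta>0,\quad |\beta|<\mu,\quad |\xi_2|>|\xi_1|,\quad \mu<\kappa<1 .$$

Let $c=\sqrt{8\ln(1/\kappa)}$.

*The operator $B$.* Choose smooth nondecreasing functions $\phi_1,\phi_2:\mathbb R\to[0,1]$ as follows. With $\tau=\langle\xi_1,\beta\xi_1\rangle>0$, let $\phi_1=0$ on $(-\infty,\tau/2]$ and $\phi_1=1$ on $[\tau,\infty)$. Let $\phi_2=0$ on $(-\infty,|\xi_1||\xi_2|]$ and $\phi_2=1$ on $[|\xi_2|^2,\infty)$. The maps

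$$T_1(x)=\phi_1(\langle x,\beta\xi_1\rangle)\,\beta\xi_1,\qquad T_2(x)=\phi_2(\langle x,\xi_2\rangle)\,\kappa\xi_2/|\xi_2|$$

are monotone, bounded and Lipschitz, and they vanish on some disc $|x|\le\varepsilon$. They satisfy $T_1(\xi_1)=\beta\xi_1$, $T_2(\xi_1)=0$ and $T_2(\xi_2)=\kappa\xi_2/|\xi_2|$. Put

$$R_k=\kappa^{-k^2/2},\qquad M_k=\kappa^{-k}R_k,\qquad \zeta_k=R_k(-\xi_2/|\xi_2|)^k,$$

so that $\kappa R_kM_{k+1}=M_kR_{k+1}$. Define

$$B(x)=\sum_{k\ge1}\zeta_k\big[M_kT_1(x/\zeta_k)+M_{k+1}T_2(x/\zeta_k)\big].$$

On the disc of radius $R$, only indices with $\varepsilon R_k\le R$ contribute. So $B$ is smooth and monotone, and $B(0)=0$. If $k$ is the largest such index, then $L_B(R)=O(M_{k+1})$. Since

$$M_{k+1}=\kappa^{-3/2}R_k\,\omega_c(R_k)\quad\text{and}\quad\omega_c(R/\varepsilon)=O(\omega_c(R)),$$

condition (G) holds with $\omega_c$.

*The orbit.* Prescribe $x_{2k-1}=\zeta_k\xi_1$ and $x_{2k}=\zeta_k\xi_2$. For large $k$, the terms of $B$ with index above $k$ vanish at these points. The terms with index below $k$ sum to $O(M_kR_{k-1})=o(M_kR_k)$. Hence

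$$B(x_{2k-1})=M_k\zeta_k(\beta\xi_1+o(1)),\qquad B(x_{2k})=-M_k\zeta_{k+1}(1+o(1)). \tag{16}$$

The quotients $\ell_n=|B(x_n)-B(x_{n-1})|/|x_n-x_{n-1}|$ therefore satisfy

$$\ell_{2k-1}\sim|\beta|M_k,\qquad \ell_{2k}\sim\mu M_{k+1}.$$

As $|\beta|<\mu$, we have $\ell_{2k+1}<\ell_{2k}<\ell_{2k+2}$ for large $k$. So the numbers

$$\lambda_{2k}=\lambda_{2k+1}:=\mu/\ell_{2k}\sim1/M_{k+1}$$

obey (S) from some index on.

*The operator $A$.* For large $n$, define $e_n$ and $d_n$ as in Sect. 3, and define $a_{n+1}$ by the formula in (2). By (16),

$$e_{2k-2}=\zeta_k(1+o(1)),\qquad e_{2k-1}=-\zeta_k(\beta\xi_1+o(1)).$$

Since $1-\xi_1=\alpha\xi_1$ and $(1-2\beta)\xi_1-\xi_2=\alpha\xi_2$, this gives

$$a_{2k-1}=M_k\zeta_k(\alpha\xi_1+o(1)),\qquad a_{2k}=M_k\zeta_k(\alpha\xi_2+o(1)).$$

Consequently

$$\langle a_{2k}-a_{2k-1},x_{2k}-x_{2k-1}\rangle=M_kR_k^2\big(\operatorname{Re}\alpha\,|\xi_2-\xi_1|^2+o(1)\big).$$

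Let $(x,a)$ be either $(0,0)$ or a pair $(x_j,a_j)$ with $j\le2k-2$. Then $x=o(R_k)$ and $a=o(M_kR_k)$, uniformly in $j$. So for $l=1,2$,

$$\langle a_{2k-2+l}-a,\ x_{2k-2+l}-x\rangle=M_kR_k^2\big(\operatorname{Re}\alpha\,|\xi_l|^2+o(1)\big).$$

All these products are positive for large $k$. Thus, for a large $n_0$, the set $\{(0,0)\}\cup\{(x_n,a_n):n\ge n_0\}$ is the graph of a monotone operator. Let $A$ be a maximally monotone extension of it.

Then $0$ solves (VI). By (2), Algorithm 3.1 started from $x_{n_0},x_{n_0+1},\lambda_{n_0},\lambda_{n_0+1}$ generates the prescribed points, and their norms tend to infinity. □

## 5 Conclusions

For $\mu\le\frac16$, the scalar recursion (1) decides exactly which growth conditions (G) can replace global Lipschitz continuity in the theorems of Hieu, Anh and Muu. For $\mu\le\frac25$, the largest admissible power growth of $L_B(R)$ is linear. In that range, the critical constant $c$ for the growth $R\exp(c\sqrt{\ln R})$ lies between $\sqrt{8\ln(5/(12\mu))}$ and $\sqrt{8\ln(1/\mu)}$.

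Two points are not settled here. We do not know whether the criterion of Theorem 3.2 remains sufficient for $\frac16<\mu\le\frac38$. For $\frac25<\mu<\frac12$, our results place the critical power only in $[\frac13,1]$.

## References

Bauschke HH, Combettes PL (2017) Convex analysis and monotone operator theory in Hilbert spaces, 2nd edn. Springer, Cham

Chorobura F, Necoara I, Pesquet J-C (2025) An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions. arXiv:2503.01070

Hieu DV, Anh PK, Muu LD (2021) Modified forward–backward splitting method for variational inclusions. 4OR 19:127–151

Latafat P, Themelis A, Stella L, Patrinos P (2023) Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. arXiv:2301.04431

Malitsky Y (2020) Golden ratio algorithms for variational inequalities. Math Program 184:383–410

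Malitsky Y, Mishchenko K (2023) Adaptive proximal gradient method for convex optimization. arXiv:2308.02261

Malitsky Y, Tam MK (2020) A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J Optim 30:1451–1472

Muñoz García F, Roldán F (2026) Forward-reflected-backward algorithm with linesearch. arXiv:2607.20113

Ou H, Themelis A, Latafat P (2026) An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936

Shehu Y (2026) The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373

Tseng P (2000) A modified forward–backward splitting method for maximal monotone mappings. SIAM J Control Optim 38:431–446

Vankov D, Nedich A, Sankar L (2024) Adaptive methods for variational inequalities under relaxed smoothness assumption. arXiv:2402.05691
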